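# A short convergence proof for accelerated Bregman gradient methods with inexact oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Savchuk et al. for the adaptive fast gradient method with an inexact oracle, under relative smoothness and the triangular scaling property. The hypotheses and constants are unchanged. The proof replaces the objective of each auxiliary problem by its tangent at the minimizer and adds up these affine functions. The same sum yields the rates of the accelerated Bregman proximal gradient methods and of the intermediate Bregman method. For two of these further methods the stated error term needs a constant corrected, as an example shows. We also reduce the relatively Lipschitz continuous case to the inexact oracle model.

## 1. Introduction

Relative smoothness [2, 3] extends gradient methods to objectives whose curvature is controlled by a Bregman divergence. Such methods cannot be accelerated in general [4], but they can when the divergence has the triangular scaling property of Hanzely, Richtárik and Xiao [5]. Savchuk et al. [1] combined this property with the inexact oracle of [6] and with a search for the smoothness parameter. We take as their main theorem the rate of the adaptive fast gradient method [1, Theorem 3.1], and we also treat their three other convergence theorems.

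The proof in [1] follows Stonyakin et al. [7], in the line of Auslender and Teboulle [8] and Tseng [9]. It rests on three lemmas: the three-point inequality [10], a bound on the weights, and a one-step inequality for a potential function. The intermediate method is analysed separately, by estimate sequences as in [17]. For exact oracles, Gutman and Peña [11] give another route, through Fenchel duality.

The simplest arguments we know concern the Euclidean case with an exact oracle and a known constant. Kovalev and Borodich [12, Sect. 4.2] contract the objective toward the current iterate, check that the new function is smooth, apply the one-step inequality of gradient descent to it, and return to the objective by convexity. This proof is also presented in [13, Sect. 4.5], and the contraction appears earlier in Doikov and Nesterov [14]. A compact form of the classical direct calculation is in [15, Lemma 2.1].

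In this paper we work only with the tangents of the functions that the algorithm minimizes. A tangent at a minimizer is minimal at the same point, and a sum is at least the sum of the minima of its terms. Remark 1 states what this saves over the earlier proofs and what it shares with them.

### 1.1. Contributions

1. We prove [1, Theorem 3.1] at full strength, with constraints, adaptivity and varying oracle errors. The only outside fact used is the first-order optimality condition.
2. We obtain the rates of the other three methods of [1] from the same sum of tangents, and we correct the error terms of two of them.
3. We derive the applicability of all four methods to relatively Lipschitz continuous problems by differentiating the scaling inequality once.

### 1.2. Paper organization

Sect. 2 fixes the setting. Sect. 3 proves the main theorem, independently of the later sections. Sects. 4 and 5 treat the proximal gradient methods and the intermediate method. Sect. 6 gives an example on the error terms, and Sect. 7 concludes.

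## 2. Problem statement, basic concepts and definitions

Let $Q$ be a closed convex subset of a finite-dimensional real vector space, let $f:Q\to\mathbb R$ be convex, and let $x_*$ solve

$$\min_{x\in Q} f(x). \tag{1}$$

Subtracting a constant from $f$ and from the oracle values changes none of the algorithms. **In all proofs we therefore assume $f(x_*)=0$.**

### 2.1. Bregman divergence and relative smoothness

As in [1], the prox-function $d$ is continuously differentiable and strongly convex on $Q$. Its Bregman divergence is the gap between $d$ and a tangent:

$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ \ge 0. \tag{2}$$

The function $f$ is *$L$-smooth relative to $d$* if its own gap is at most $LV(x,y)$.

Suppose that $\Phi$ is $d$ plus an affine function. By (2), the tangent of $\Phi$ at $u$ is $h=\Phi-V(\cdot,u)$. If $u$ minimizes $\Phi$ on $Q$, the optimality condition $\langle\nabla\Phi(u),x-u\rangle\ge0$ reads

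$$h(x)\ge h(u),\qquad \forall x\in Q. \tag{3}$$

### 2.2. Inexact oracle

**Definition 2.1.** A *$(\delta,L)$-oracle* returns at each $y\in Q$ an affine function $\ell_{\delta,y}(x)=f_\delta(y)+\langle\nabla f_\delta(y),x-y\rangle$ with

$$\ell_{\delta,y}(x)\le f(x)\le \ell_{\delta,y}(x)+LV(x,y)+\delta,\qquad \forall x\in Q. \tag{4}$$

As in [1], the relative smoothness parameter is the constant $L$ in (4). The adaptive methods accept a trial constant $\Lambda$ at a pair of points $(w,y)$ if

$$f_\delta(w)\le \ell_{\delta,y}(w)+\Lambda V(w,y)+\delta. \tag{5}$$

Setting $x=y$ in (4) gives $f_\delta\le f\le f_\delta+\delta$. Hence every $\Lambda\ge L$ is accepted, and acceptance implies

$$f(w)\le \ell_{\delta,y}(w)+\Lambda V(w,y)+2\delta. \tag{6}$$

### 2.3. Triangular scaling property

**Definition 2.2** ([5]). The divergence $V$ has the *triangular scaling property* with factor $\gamma$ if, for all $v,z,\tilde z\in Q$ and $\theta\in[0,1]$,

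$$V\big((1-\theta)v+\theta z,\ (1-\theta)v+\theta\tilde z\big)\le\theta^\gamma V(z,\tilde z). \tag{7}$$

## 3. Fast gradient method with inexact oracle

We first recall the method of [1].

**Algorithm 1 (AdapFGM).** Take $u_0=x_0\in Q$, $A_0=0$, $0<L_0<2L$ and oracle errors $\delta_k$. For $k\ge0$, try $L_{k+1}=L_k/2,\ L_k,\ 2L_k,\dots$ in this order. In each trial let $\alpha_{k+1}>0$ solve $A_{k+1}:=A_k+\alpha_{k+1}=L_{k+1}\alpha_{k+1}^2$, and compute

$$
\begin{aligned}
y_{k+1}&=\frac{A_kx_k+\alpha_{k+1}u_k}{A_{k+1}},\qquad \ell_k=\ell_{\delta_k,y_{k+1}},\\
u_{k+1}&=\arg\min_{x\in Q}\{\alpha_{k+1}\ell_k(x)+V(x,u_k)\},\\
x_{k+1}&=\frac{A_kx_k+\alpha_{k+1}u_{k+1}}{A_{k+1}}.
\end{aligned}
$$

Keep the first trial in which $L_{k+1}$ passes (5) at $(x_{k+1},y_{k+1})$ with $\delta=\delta_k$.

**Theorem 3.1** ([1, Theorem 3.1]). *Let (7) hold with $\gamma=2$, let $f$ have a $(\delta_k,L)$-oracle for each $k$, and let $V(x_*,x_0)\le R^2$. Then Algorithm 1 satisfies, for every $N\ge1$,*

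$$f(x_N)-f(x_*)\le\frac{8LR^2}{(N+1)^2}+\frac{2\sum_{k=0}^{N-1}A_{k+1}\delta_k}{A_N}. \tag{8}$$

*Proof.* The function minimized at step $k$ has, at its minimizer $u_{k+1}$, the tangent

$$h_k(x)=\alpha_{k+1}\ell_k(x)+V(x,u_k)-V(x,u_{k+1}). \tag{9}$$

Apply (7) with $v=x_k$ and $\theta=\alpha_{k+1}/A_{k+1}$, for which $\theta^{-2}=A_{k+1}L_{k+1}$. Together with $\ell_k\le f$ and then (6), this gives

$$
\begin{aligned}
h_k(u_{k+1})&=A_{k+1}\ell_k(x_{k+1})-A_k\ell_k(x_k)+V(u_{k+1},u_k)\\
&\ge A_{k+1}\big(\ell_k(x_{k+1})+L_{k+1}V(x_{k+1},y_{k+1})\big)-A_kf(x_k)\\
&\ge A_{k+1}\big(f(x_{k+1})-2\delta_k\big)-A_kf(x_k).
\end{aligned}\tag{10}
$$

Both (9) and (10) telescope. Since $\ell_k(x_*)\le f(x_*)=0$ and $V\ge0$, we get

$$R^2\ \overset{(9)}{\ge}\ \sum_{k=0}^{N-1}h_k(x_*)\ \overset{(3)}{\ge}\ \sum_{k=0}^{N-1}h_k(u_{k+1})\ \overset{(10)}{\ge}\ A_Nf(x_N)-2\sum_{k=0}^{N-1}A_{k+1}\delta_k. \tag{11}$$

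It remains to bound $A_N$. Only constants below $L$ can be rejected, so each search ends, and either $L_{k+1}=L_k/2$ or $L_{k+1}/2<L$. Thus $L_k<2L$ for all $k$, and

$$\sqrt{A_1}=\frac1{\sqrt{L_1}}\ge\frac2{\sqrt{8L}},\qquad \sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{\alpha_{k+1}}{2\sqrt{A_{k+1}}}=\frac1{2\sqrt{L_{k+1}}}\ge\frac1{\sqrt{8L}}.$$

Hence $A_N\ge(N+1)^2/(8L)$. Dividing (11) by $A_N$ gives (8). ∎

**Remark 1 (comparison).** The proofs in [1, 7, 9] pass through the three-point lemma and the identity behind it. In [15] that step is an expansion of squared norms. The proof in [12] needs a transformed objective, its smoothness, and the gradient descent inequality, whose proof contains the same expansion. The proof above needs none of these intermediate results. After (3) it involves no inner product, norm or conjugate function.

The elementary inequalities being added are nevertheless the classical ones. Written out, $h_k(x_*)\ge h_k(u_{k+1})$ is the affine case of the three-point inequality, obtained here without calculation. The similar-triangles step (10) and the bound on $A_N$ are standard. The simplification is thus a removal of intermediate steps, not a new estimate. It is substantial compared with [1, 7], and modest compared with [12, 15], which cover only an exact oracle with a known constant.

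To cover relatively Lipschitz continuous problems we use the following lemma.

**Lemma 3.2.** *If (7) holds, then $(\gamma-1)V(x,y)\le V(y,x)$ for all $x,y\in Q$.*

*Proof.* By (7), $V(y+\theta(x-y),y)\le\theta^\gamma V(x,y)$ on $[0,1]$, with equality at $\theta=1$. Comparing left derivatives at $\theta=1$ gives $\langle\nabla d(x)-\nabla d(y),x-y\rangle\ge\gamma V(x,y)$. The left side equals $V(x,y)+V(y,x)$. ∎

**Remark 2 (universality).** Let $\gamma>1$, and let $f$ be relatively $M$-Lipschitz continuous [18, 19], so that its subgradients satisfy $\langle\nabla f(y),y-x\rangle\le M\sqrt{2V(x,y)}$. Using $M\sqrt{2V}\le M^2V/\delta+\delta/2$ as in [19], and then Lemma 3.2 with $x$ and $y$ exchanged, we find

$$
\begin{aligned}
0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle&\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\\
&\le\frac{M^2}{\delta}\big(V(y,x)+V(x,y)\big)+\delta\le\frac{\gamma M^2}{(\gamma-1)\delta}V(x,y)+\delta .
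\end{aligned}
$$

So exact values and subgradients form a $(\delta,L)$-oracle for every $\delta>0$, with $L=\gamma M^2/((\gamma-1)\delta)$, and every method of this paper applies. The iterates need not be examined, as they are in [1, Remarks 1 and 2]. For $\gamma=2$ the acceptance threshold $2M^2/\delta$ is the one those remarks give. For $\gamma<2$ ours is larger by the factor $\gamma/(2\gamma-2)$.

**Remark 3.** For $\gamma=2$, Lemma 3.2 makes $V$ symmetric, which is known to force a quadratic prox-function [20]. Indeed, $V(x,y)-d(x)-d(y)$ is affine in $x$, hence also in $y$, and it equals $-2d(x)$ when $y=x$. This is why the Euclidean proofs are the right comparison in Remark 1.

## 4. Accelerated Bregman proximal gradient methods with inexact oracle

From now on (7) holds with $\gamma\in(1,2]$. We write the two methods of [1, Sect. 4] together.

**Algorithm 2 (AccBPGM-1 and AccBPGM-2).** Take $z_0=x_0$, $\theta_0=1$ and $\theta_k\in(0,1]$ with

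$$(1-\theta_{k+1})\theta_{k+1}^{-\gamma}\le\theta_k^{-\gamma}. \tag{12}$$

For $k\ge0$ set $y_k=(1-\theta_k)x_k+\theta_kz_k$, $\ell_k=\ell_{\delta,y_k}$, and

$$z_{k+1}=\arg\min_{x\in Q}\{\ell_k(x)+\theta_k^{\gamma-1}L_{k+1}V(x,z_k)\},\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}.$$

In AccBPGM-1, $L_k=L$ for all $k$. In AccBPGM-2, the $L_k$ are nondecreasing, $L_{k+1}\ge(\theta_{k+1}/\theta_k)^\gamma$, and $L_{k+1}$ passes (5) at $(x_{k+1},y_k)$.

**Theorem 4.1.** *Put $\varepsilon=\delta$ for AccBPGM-1 and $\varepsilon=2\delta$ for AccBPGM-2. For $N\ge1$,*

$$f(x_N)-f(x_*)\le L_N\theta_{N-1}^\gamma\Big(V(x_*,x_0)+\sum_{k=0}^{N-1}\frac{\varepsilon}{L_{k+1}\theta_k^\gamma}\Big). \tag{13}$$

*If the $\theta_k$ are nonincreasing and $\theta_{N-1}\le\gamma/(\gamma+N-1)$, the right side is at most*

$$\Big(\frac{\gamma}{\gamma+N-1}\Big)^\gamma LV(x_*,x_0)+N\delta\qquad\text{for AccBPGM-1}, \tag{14}$$

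$$\Big(\frac{\gamma}{\gamma+N-1}\Big)^\gamma L_NV(x_*,x_0)+2\big((N-1)L_N+1\big)\delta\qquad\text{for AccBPGM-2}. \tag{15}$$

For the proof we record (10) for a general $\gamma$.

**Lemma 4.2.** *Let $\ell\le f$ be affine, $v,u,u^+\in Q$, $\theta\in(0,1]$, $\Lambda>0$ and $B=1/(\Lambda\theta^\gamma)$. Put $y=(1-\theta)v+\theta u$ and $w=(1-\theta)v+\theta u^+$. If $f(w)\le\ell(w)+\Lambda V(w,y)+\varepsilon$, then*

$$\theta B\,\ell(u^+)+V(u^+,u)\ge B\big(f(w)-\varepsilon\big)-(1-\theta)Bf(v).$$

*Proof.* We have $\theta\ell(u^+)=\ell(w)-(1-\theta)\ell(v)\ge\ell(w)-(1-\theta)f(v)$. By (7), $V(u^+,u)\ge B\Lambda V(w,y)$. Multiply the first inequality by $B$, add the second, and use the hypothesis. ∎

*Proof of Theorem 4.1.* Put $B_k=1/(L_{k+1}\theta_k^\gamma)$. The point $z_{k+1}$ minimizes $\theta_kB_k\ell_k+V(\cdot,z_k)$, whose tangent there is $h_k=\theta_kB_k\ell_k+V(\cdot,z_k)-V(\cdot,z_{k+1})$. The hypothesis of Lemma 4.2 holds by (4) for AccBPGM-1 and by (6) for AccBPGM-2. As in (11),

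$$V(x_*,x_0)\ge\sum_{k<N}h_k(x_*)\ge\sum_{k<N}h_k(z_{k+1})\ge\sum_{k<N}\Big(B_k\big(f(x_{k+1})-\varepsilon\big)-(1-\theta_k)B_kf(x_k)\Big).$$

For $k\ge1$, (12) and $L_{k+1}\ge L_k$ give $(1-\theta_k)B_k\le B_{k-1}$. Since $\theta_0=1$ and $f\ge0$, the last sum is at least $B_{N-1}f(x_N)-\varepsilon\sum_{k<N}B_k$. This proves (13).

If the $\theta_k$ are nonincreasing, then $B_k/B_{N-1}\le1$ in AccBPGM-1. In AccBPGM-2, $B_k/B_{N-1}\le L_N(\theta_{N-1}/\theta_{k+1})^\gamma\le L_N$ for $k\le N-2$. These bounds give (14) and (15). ∎

Estimate (14) is that of [1, Theorem 4.1]. We read its condition on $\theta$ as imposed at every index, since the proof there takes $\theta_k=\gamma/(k+\gamma)$. When $L_N\le2L$, (15) gives the estimate of [1, Theorem 4.5] with $2\delta$ in place of $\delta$. Sect. 6 shows that this factor cannot be dropped.

**Remark 4.** Estimate (14) also holds for non-monotone $\theta_k$. Summing (12) gives $\theta_k^{-\gamma}\le\sum_{i\le k}\theta_i^{1-\gamma}$, so the nondecreasing sequence $m_k=\max_{i\le k}\theta_i^{-1}$ satisfies $m_k^\gamma\le\sum_{i\le k}m_i^{\gamma-1}$. By Chebyshev's sum inequality and Hölder's inequality,

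$$S:=\sum_{k<N}m_k^\gamma\le\sum_{i<N}(N-i)m_i^{\gamma-1}\le\frac{N+1}{2}N^{1/\gamma}S^{1-1/\gamma}.$$

Thus $\sum_{k<N}\theta_k^{-\gamma}\le S\le N\big(\frac{N+1}2\big)^\gamma\le N\big(\frac{\gamma+N-1}{\gamma}\big)^\gamma$, and (13) implies (14).

## 5. Adaptive intermediate Bregman method

Fix $p\in[1,2]$, and put $q=(p-1)(\gamma-1)\in[0,1]$ and $s_k=1+k/(2p)$. Let $x_0$ minimize $d$ on $Q$, with $d(x_0)=0$.

**Algorithm 3 (AIBM).** At step $k\ge0$, for a trial constant $L_k$, put

$$\alpha_k=s_k^q/L_k,\qquad B_k=(L_k\alpha_k^\gamma)^{1/(\gamma-1)}=s_k^{p-1}\alpha_k,\qquad A_k=\sum_{i\le k}\alpha_i,\qquad\theta_k=\alpha_k/B_k.$$

If $k\ge1$, set $x_k=(1-\theta_k)y_{k-1}+\theta_kz_{k-1}$. With $\ell_k=\ell_{\delta_k,x_k}$, compute

$$z_k=\arg\min_{x\in Q}\Psi_k(x),\qquad\Psi_k=d+\sum_{i\le k}\alpha_i\ell_i.$$

Set $w_0=y_0=z_0$ and, for $k\ge1$,

$$w_k=(1-\theta_k)y_{k-1}+\theta_kz_k,\qquad y_k=\frac{B_k}{A_k}w_k+\Big(1-\frac{B_k}{A_k}\Big)y_{k-1}.$$

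Double $L_k$ and repeat the step until $L_k$ passes (5) at $(w_k,x_k)$ with $\delta=\delta_k$.

The listing in [1] sets $z_0=x_0$, but the proof there uses that $z_0$ minimizes $\Psi_0$, and we follow the proof. We also keep the standing assumption $B_k\le A_k$ of [1].

**Theorem 5.1.** *If $d(x_*)\le R_0$, then for every $k\ge0$,*

$$f(y_k)-f(x_*)\le\frac{16R_0}{(k+2)^{q+1}}\max_{i\le k}L_i+2\Big(\frac{k+2p}{2p}\Big)^{p-1}\max_{i\le k}\delta_i. \tag{16}$$

*Proof.* Put $h_0=\Psi_0-V(\cdot,z_0)$ and, as in (9), $h_i=\alpha_i\ell_i+V(\cdot,z_{i-1})-V(\cdot,z_i)$ for $i\ge1$. This time the partial sums $H_i=h_0+\dots+h_i=\Psi_i-V(\cdot,z_i)$ are the tangents at the minimizers. By (3), $H_i(z_i)\ge H_{i-1}(z_{i-1})+h_i(z_i)$, so

$$R_0\ge H_k(x_*)\ge H_k(z_k)\ge\sum_{i\le k}h_i(z_i). \tag{17}$$

This is the "be the leader" argument of Kalai and Vempala [16].

Applying (3) to $\Phi=d$ gives $d\ge V(\cdot,x_0)$. Hence $h_0(z_0)\ge A_0f(y_0)-2B_0\delta_0$ by (6). For $i\ge1$ we have $B_i=1/(L_i\theta_i^\gamma)$, so (6), Lemma 4.2 and the convexity of $f$ give

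$$h_i(z_i)+2B_i\delta_i\ge B_if(w_i)-(B_i-\alpha_i)f(y_{i-1})\ge A_if(y_i)-A_{i-1}f(y_{i-1}).$$

Substituting in (17) and using $B_i\le s_k^{p-1}\alpha_i$, we obtain

$$f(y_k)\le R_0/A_k+2s_k^{p-1}\max_{i\le k}\delta_i.$$

Finally, $s_i^q\ge s_k^{q-1}s_i$ for $i\le k$, and $\sum_{i\le k}s_i\ge(k+1)s_k/2$. Therefore

$$A_k\max_{i\le k}L_i\ge\sum_{i\le k}s_i^q\ge\frac{k+1}{2}s_k^q\ge\Big(\frac{k+2}{4}\Big)^{q+1}\ge\frac{(k+2)^{q+1}}{16},$$

and (16) follows. ∎

**Remark 5.** The estimate in [1, Theorem 5.4] has the same first term, and its error term is $(k+2p)^{p-1}\max_i\delta_i$. It follows from (16) whenever $(2p)^{p-1}\ge2$, and Sect. 6 shows that it fails for all other $p$.

If the left side of (5) is the exact value $f(w)$, then (6) holds with $\delta$ in place of $2\delta$. The leading factor $2$ then disappears from the error terms of (15) and (16), and the error terms stated in [1] are recovered.

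## 6. An example on the error terms

Let $Q=[0,1]$, $d(x)=x^2/2$, $\delta\ge1$, $L=4\delta-1$ and $f(x)=Lx^2/2$, with $x_0=x_*=0$. At $y=0$ let the oracle return $\ell(x)=-x$. At $y>0$ let it return the tangent of $f$ lowered by $\delta$. Both satisfy (4).

With trial constant $1$, the first step of each adaptive method minimizes $x^2/2-x$ and moves to the point $1$. The test (5) holds with equality, because $f_\delta(1)=\delta-\frac12=-1+\frac12+\delta$. The error after this step is

$$f(1)-f(x_*)=2\delta-\tfrac12.$$

This exceeds the bound $\delta$ given by [1, Theorem 4.5] for $N=1$. The bound of [1, Theorem 5.4] for $k=0$ tends to $(2p)^{p-1}\delta$ as $R_0\to0$, so it fails for large $\delta$ when $(2p)^{p-1}<2$. In both cases the cause is that a test on $f_\delta$ is used as a test on $f$. Theorem 3.1 is unaffected, and the example shows that the factor $2$ in (8) cannot be lowered.

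## 7. Conclusion

The rate of the adaptive fast gradient method follows from one sum of tangents, (11), and the usual growth of the weights. The same sum gives the rates of the other methods of [1]. In the fast and proximal gradient methods the auxiliary points minimize its terms, and in the intermediate method they minimize its partial sums. Relatively Lipschitz continuous problems need no separate convergence analysis, since triangular scaling places them inside the inexact oracle model.

## References

1. O. S. Savchuk, M. S. Alkousa, A. S. Shushko, A. A. Vyguzov, F. S. Stonyakin, D. A. Pasechnyuk, A. V. Gasnikov, *Accelerated Bregman gradient methods for relatively smooth and relatively Lipschitz continuous minimization problems*, arXiv:2411.16743 (2024).
2. H. H. Bauschke, J. Bolte, M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. 42 (2017), 330–348.
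3. H. Lu, R. M. Freund, Yu. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim. 28 (2018), 333–354.
4. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program. 194 (2022), 41–83.
5. F. Hanzely, P. Richtárik, L. Xiao, *Accelerated Bregman proximal gradient methods for relatively smooth convex optimization*, Comput. Optim. Appl. 79 (2021), 405–440.
6. O. Devolder, F. Glineur, Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. 146 (2014), 37–75.
7. F. Stonyakin et al., *Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model*, arXiv:2001.09013.
8. A. Auslender, M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. 16 (2006), 697–725.
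9. P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript (2008).
10. G. Chen, M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3 (1993), 538–543.
11. D. H. Gutman, J. F. Peña, *Perturbed Fenchel duality and first-order methods*, arXiv:1812.10198.
12. D. Kovalev, E. Borodich, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601 (2024).
13. A. V. Gasnikov et al., *How to look inside the black box: a survey of Yu. E. Nesterov's contributions*, arXiv:2611.07114 (2026).
14. N. Doikov, Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim. 30 (2020); arXiv:1912.07972.
15. *Optimal oracle complexity of superfast convex methods*, arXiv:2612.25554 (2026).
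16. A. Kalai, S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci. 71 (2005), 291–307.
17. D. Kamzolov, P. Dvurechensky, A. Gasnikov, *Universal intermediate gradient method for convex problems with inexact oracle*, arXiv:1712.06036.
18. H. Lu, *"Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent*, INFORMS J. Optim. 1 (2019), 288–303.
19. F. Stonyakin et al., *Adaptive algorithms for relatively Lipschitz continuous convex optimization problems*, arXiv:2107.05765.
20. J.-D. Boissonnat, F. Nielsen, R. Nock, *Bregman Voronoi diagrams*, Discrete Comput. Geom. 44 (2010), 281–307.
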